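# How Many Strings Are Easy to Predict without a Hint?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalnishkan, Vovk, and Vyugin showed that, under regularity assumptions, a universal predictor that is told a margin $m$ beats the trivial minimax strategy by $m$ on a fraction $\Theta(\beta_0^m)$ of long binary strings, where $\beta_0$ depends on the loss function. We find this fraction, up to a constant factor, when the predictor is told nothing. For computable $\beta_0$ it is $\Theta(\beta_0^mQ(m))$, where $Q(m)$ is the probability that a universal probabilistic algorithm, which need not halt, prints exactly $m$ symbols. Prefix complexity does not give the correct factor, even with an oracle. The result is one case of a formula that covers arbitrary side information and needs no regularity assumptions. Another case shows that the original $\Theta(\beta_0^m)$ law holds if and only if $\beta_0$ is computable.

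## 1 Introduction

A predictor reads a binary string one bit at a time. Before each bit $\omega$ it announces a number $\gamma\in[0,1]$, and afterwards it pays $\lambda(\omega,\gamma)$. Repeating the minimax prediction costs at most a certain amount $B$ per bit. Predictive complexity $\mathcal K(\boldsymbol x)$ [VW98] is the loss of an idealised universal predictor, so a string $\boldsymbol x$ of length $n$ may be called easy, with margin $m$, if $\mathcal K(\boldsymbol x)<Bn-m$.

The unpredictability property of [KVV05] gives $\Theta(\beta_0^m)$ for the fraction of easy strings as $n\to\infty$. However, the predictor in that theorem receives two hints. It knows the margin, because the complexity used is $\mathcal K(\boldsymbol x\mid m)$. It also knows $\beta_0$ to any accuracy, because $\beta_0$ is assumed to be computable. We ask what these hints are worth. The results of [KVV05] determine the fraction without the first hint only up to a factor polynomial in $m$.

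Our main result (Theorem 1) determines the fraction up to a constant factor, with any side information and whether or not $\beta_0$ is computable. The two hints turn out to have prices of different kinds. Ignorance of $\beta_0$ costs the prefix complexity of $\lfloor m\log(1/\beta_0)\rfloor$ given $m$. Ignorance of the margin costs the algorithmic entropy of the *set* $\{1,\dots,m\}$ in the sense of Chaitin [Cha76], which can be far below the complexity of the *number* $m$. As a consequence, the count of easy strings has large peaks at the margins $\lfloor2^k\Omega\rfloor$, where $\Omega$ is the halting probability.

For the logarithmic loss, $\mathcal K$ is the a priori complexity KM, and the formula appears to be new even there. Novikov [Nov16] studied the limit of $n-\mathrm{KM}$ along a random sequence and showed that its binary exponential is integrable. Our formula gives the tail of this limit up to a constant factor. Miller and Yu [MY11] obtained a counting theorem for prefix complexity in which the correction is a prefix complexity of the margin. Complexities of numbers approximated from below are studied in [FG06]. Other work on the size of sets of predictable sequences [FL05, KVV14] concerns the asymptotic loss per bit, which is insensitive to the factors considered here.

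The definitions are in Sect. 2 and the results in Sect. 3. Sect. 4 proves the main formula and Sect. 5 evaluates it.

## 2 Preliminaries

Let $\mathbb B=\{0,1\}$ and $\mathbb N=\{0,1,2,\dots\}$, and let $\Lambda$ be the empty string. Numbers are identified with strings, and the condition $\Lambda$ is omitted from all notation. The symbol $\log$ denotes the binary logarithm, $\xi_1,\xi_2,\dots$ are independent fair bits, and $\mathbf E[X;A]$ means $\mathbf E[X\mathbf 1_A]$.

We write $f\lesssim g$ if $f\le Cg$, where $C$ depends only on the game and on the choice of universal objects. We write $f\asymp g$ if $f\lesssim g\lesssim f$. Prefix complexity is denoted by KP. The facts (A1)–(A4) about it are listed in Appendix A.

### 2.1 Games and Predictive Complexity

A *game* is given by a continuous function $\lambda:\mathbb B\times[0,1]\to[0,+\infty]$ such that $e^{-\lambda}$ is computable. Its set of *superpredictions* $S$ consists of the points $(s_0,s_1)\in[0,+\infty]^2$ such that $s_0\ge\lambda(0,\gamma)$ and $s_1\ge\lambda(1,\gamma)$ for some $\gamma$. Put
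$$B=\min_\gamma\max_\omega\lambda(\omega,\gamma),\qquad \mathfrak B_\beta(s_0,s_1)=(\beta^{s_0},\beta^{s_1}).$$
We call a game *admissible* if it is

- *symmetric*: $S$ is invariant under exchange of the coordinates;
- *mixable*: $\mathfrak B_\beta(S)$ is convex for some $\beta\in(0,1)$; and
- *non-trivial*: $B<\infty$, and $\lambda(\omega,\gamma)<B$ for some $\omega$ and $\gamma$.

A *conditional superloss process* is an upper semicomputable function $L(\boldsymbol x\mid\boldsymbol y)$ with $L(\Lambda\mid\boldsymbol y)=0$ such that for all $\boldsymbol x,\boldsymbol y$ some $\gamma$ satisfies
$$L(\boldsymbol x\omega\mid\boldsymbol y)\ge L(\boldsymbol x\mid\boldsymbol y)+\lambda(\omega,\gamma),\qquad\omega=0,1.$$
The cumulative loss of a computable strategy with input $\boldsymbol y$ is an example. In a mixable game there is such a process $\mathcal K$ with $\mathcal K\le L+O(1)$ for every such $L$ (see [VW98] and [KVV05, Sect. 2]). It is called *predictive complexity*.

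The number $B$ is computable, so $B|\boldsymbol x|$ is a superloss process. Hence, for some constant $C_0\ge0$,
$$\mathcal K(\boldsymbol x\mid\boldsymbol y)\le B|\boldsymbol x|+C_0.\tag{1}$$
We study the fraction
$$F_n(m\mid\boldsymbol y)=2^{-n}\,\bigl|\{\boldsymbol x\in\mathbb B^n:\mathcal K(\boldsymbol x\mid\boldsymbol y)<Bn-m\}\bigr|,$$
which is lower semicomputable in all its arguments.

### 2.2 The Base of the Exponent

For an admissible game and $b\in(0,1)$ let
$$Z(b)=\max_\gamma\tfrac12\bigl(b^{\lambda(0,\gamma)-B}+b^{\lambda(1,\gamma)-B}\bigr).$$
This function is continuous and computable, and $Z\ge1$.

If $\mathfrak B_\beta(S)$ is convex, then $Z(\beta)=1$. Indeed, by symmetry the set contains $(\frac{u+v}2,\frac{u+v}2)$ whenever it contains $(u,v)$, and this forces $\frac{u+v}2\le\beta^B$. By Jensen's inequality, $Z(b)=1$ implies $Z(b')=1$ for $b'>b$. Non-triviality gives $Z(b)\to\infty$ as $b\to0$. Thus there is $\beta_0\in(0,1)$ such that
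$$Z(b)>1\iff b<\beta_0.\tag{2}$$
This is the constant of [KVV05]. It equals $1/2$ for the logarithmic loss and $e^{-2}$ for the square loss. By (2), $\beta_0$ is always lower semicomputable.

### 2.3 The Definition of Counters

A *probabilistic algorithm* has access to a fair coin and may run forever. Consider the one that picks $i\ge1$ with probability $2^{-i}$ and then simulates the $i$th probabilistic algorithm. Let $Q(m\mid\boldsymbol y)$ be the probability that on input $\boldsymbol y$ it prints exactly $m$ symbols in total. Up to a constant factor, $Q(m)$ is the probability of enumerating the set $\{1,\dots,m\}$, as defined in [Cha76].

A *counter* is a probabilistic algorithm that prints a sequence $b_1,b_2,\dots$ of rational numbers from $(0,\beta_0)$. Let $N\le\infty$ be the length of this sequence. The *weight* of the counter at $m$, on input $\boldsymbol y$, is
$$\mathbf E[\,b_1b_2\cdots b_m;\ N=m\,].$$
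One can picture a ladder. Printing $b$ is an attempt to climb one rung, which succeeds with probability $b$ and is otherwise fatal. The weight is then the probability of staying on rung $m$ forever.

The *universal counter* $U$ picks $i$ with probability $2^{-i}$ and simulates the $i$th algorithm. Before printing a number it waits for confirmation that the number lies in $(0,\beta_0)$. Denote its weight by $W(m\mid\boldsymbol y)$. The weight of any counter is at most a constant times $W$. In particular, printing one fixed number and then running $U$ shows that
$$W(m+1\mid\boldsymbol y)\gtrsim W(m\mid\boldsymbol y).\tag{3}$$

## 3 Main Results and Discussion

We write $F_\infty(m\mid\boldsymbol y)\asymp g(m,\boldsymbol y)$ if
$$g(m,\boldsymbol y)\lesssim\liminf_{n\to\infty}F_n(m\mid\boldsymbol y)\le\limsup_{n\to\infty}F_n(m\mid\boldsymbol y)\lesssim g(m,\boldsymbol y).$$

**Theorem 1 (Counting Formula)** *For every admissible game, uniformly in $m\in\mathbb N$ and $\boldsymbol y$,*
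$$F_\infty(m\mid\boldsymbol y)\asymp W(m\mid\boldsymbol y).$$
*The lower bound remains true if $\mathcal K$ is replaced by the loss of a certain computable prediction strategy.*

Thus the game affects the count only through the number $\beta_0$. Moreover, one computable strategy matches the universal predictor in the count, up to a constant factor, at all margins at once. By (3), nothing changes if $F_n$ is defined with a non-strict inequality, as it is in [KVV05].

For the usual loss functions the formula simplifies.

**Theorem 2 (Unknown Margin)** *If the game is admissible and $\beta_0$ is computable, then $F_\infty(m\mid\boldsymbol y)\asymp\beta_0^mQ(m\mid\boldsymbol y)$. In particular,*
$$F_\infty(m)\asymp\beta_0^m\,Q(m).$$

One might have expected the factor $2^{-\mathrm{KP}(m)}$, which is what a predictor gets by guessing the margin at the start. But a predictor need not know that its guess is final: having reached one margin, it may later try for a larger one. It cannot revise the guess downwards, because a large gain on few strings cannot be exchanged for a small gain on many. The count reflects this asymmetry.

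**Corollary 3** *Under the conditions of Theorem 2, let $m_k=\lfloor2^k\Omega\rfloor$ and $m_k'=2^k-m_k$ for $k\ge1$.*

(i) *We have $Q(m_k)\gtrsim k^{-2}$ and $Q(m'_k)\lesssim k^22^{-k}$.*

(ii) *There are no $c>0$ and computable function $n_0$ such that $F_n(m)\ge c\beta_0^mQ(m)$ for all $m$ and all $n\ge n_0(m)$.*

The margins $m_k$ and $m'_k$ are both of order $2^k$, and each can be computed from the other and $O(1)$ bits. Their prefix complexities relative to any oracle $A$ therefore agree up to $O(1)$. Yet their correction factors differ by almost $2^k$, so $Q(m)$ cannot be replaced by $2^{-\mathrm{KP}^A(m)}$ for any $A$. Part (ii) contrasts with the conditional lower bound of [KVV05], which holds from $n=O(m^3)$ onwards.

Next we restore the first hint and remove the second. Put $\alpha=\log(1/\beta_0)$.

**Theorem 4 (Unknown Base)** *For every admissible game and $m\ge1$,*
$$F_\infty(m\mid m)\asymp\beta_0^m\,2^{-\mathrm{KP}(\lfloor\alpha m\rfloor\,\mid\, m)}.$$
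*Consequently, $F_\infty(m\mid m)\asymp\beta_0^m$ if and only if $\beta_0$ is computable.*

The theorem of [KVV05] has three regularity assumptions: that $\partial S$ is twice differentiable near $(B,B)$, that a certain point of contact is computable, and that $\beta_0$ is computable. Theorem 4 removes the first two and shows that the third is necessary. The third can fail even for a smooth computable loss function, as we prove in Appendix B.

**Proposition 5** *Every lower semicomputable number in $(0,1)$ is the $\beta_0$ of an admissible game whose loss function is twice continuously differentiable, as is the curve $\partial S$ near $(B,B)$.*

Finally, we describe typical margins when both hints are absent. Let $\kappa_k$ be the prefix complexity of the first $k$ binary digits of the fractional part of $\alpha$.

**Corollary 6** *For every admissible game, $k\ge1$, and $2^k\le m<2^{k+1}$,*
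$$W(m)\gtrsim\beta_0^m\,2^{-\kappa_k}/m.$$
*For all but a fraction $1/k$ of these $m$, we also have $W(m)\lesssim k^3\beta_0^m\,2^{-\kappa_k}/m$.*

Outside a set of margins of density zero, the fraction of easy strings is therefore $\beta_0^m\,m^{-1+o(1)}$ if $\beta_0$ is computable, and $\beta_0^m\,m^{-2+o(1)}$ if $\beta_0=2^{\Omega-1}$.

## 4 Proof of the Main Theorem

We convert predictive complexity into a counter, and the universal counter into a prediction strategy.

**PROOF of Theorem 1** The upper bound follows from Lemma 7 and the universality of $U$.

For the lower bound, let $L$ be the loss of the strategy from Lemma 10. Choose an integer $C\ge2$ with $\mathcal K\le L+C-2$. If $L(\boldsymbol x\mid\boldsymbol y)\le Bn-(m+C)+1$, then both $L(\boldsymbol x\mid\boldsymbol y)$ and $\mathcal K(\boldsymbol x\mid\boldsymbol y)$ are less than $Bn-m$. It remains to apply Lemma 10 at $m+C$ and to use (3) $C$ times. □

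### 4.1 The Upper Bound

**Lemma 7** *There is a counter whose weight $w$ satisfies $\limsup_nF_n(m\mid\boldsymbol y)\lesssim w(m\mid\boldsymbol y)$.*

All constructions and constants in this subsection are uniform in $\boldsymbol y$, which we drop from the notation.

By (2) and the continuity of $Z$, a search produces a computable sequence of positive rationals $p_1<p_2<\dots<\beta_0$ with
$$Z(p_n)\le p_n^{-2^{-n}}.\tag{4}$$
The upper bound of [KVV05] comes from an exponential supermartingale. We need a version of that argument which treats many lengths and margins together and lets the base vary with time.

**Lemma 8** *There is a constant $C_1$ with the following property. Let $v_n(m)\ge0$, for $n\ge1$ and $m\ge0$, be a finitely supported array such that*
$$v_{n+1}(m)\le v_n(m),\qquad p_nv_n(m+1)\le v_n(m).\tag{5}$$
*Then*
$$\sum_{n,m}\bigl(v_n(m)-v_{n+1}(m)\bigr)F_n(m)\le C_1v_1(0).$$

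**PROOF.** Put $D_n=Bn-\mathcal K(\xi_1\dots\xi_n)$ and $X_n=D_n+C_0+1+2^{-n}$. Then $X_n\ge D_n+1$, and $X_n\ge0$ by (1). Given $\xi_1,\dots,\xi_{n-1}$, there is $\gamma$ with $X_n-X_{n-1}\le B-\lambda(\xi_n,\gamma)-2^{-n}$. Hence (4) gives
$$\mathbf E\bigl[p_n^{-X_n}\mid\xi_1,\dots,\xi_{n-1}\bigr]\le p_n^{-X_{n-1}}.\tag{6}$$

Extend $v_n$ to real $h\ge0$ by $v_n(h)=v_n(\lfloor h\rfloor)\,p_n^{\lfloor h\rfloor-h}$, and let $u_n(d)=\int_0^dv_n(h)\,dh$. The derivative of $u_n(d)$ with respect to the variable $z=p_n^{-d}$ is $v_n(d)p_n^d/\ln(1/p_n)$. This is non-negative, and by (5) it is non-increasing. So $u_n$ is a concave non-decreasing function of $z$, and (6) and Jensen's inequality give $\mathbf Eu_n(X_n)\le\mathbf Eu_n(X_{n-1})$. Therefore
$$\sum_{n\ge1}\mathbf E\bigl[u_n(X_n)-u_{n+1}(X_n)\bigr]\le\sum_{n\ge1}\bigl(\mathbf Eu_n(X_{n-1})-\mathbf Eu_{n+1}(X_n)\bigr)=u_1(X_0).\tag{7}$$
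Here $X_0=C_0+2$, and $u_1(X_0)\le C_1v_1(0)$ with $C_1=X_0p_1^{-X_0}$.

Since $p_n<p_{n+1}<1$, for $m\le h<m+1$ we have
$$v_n(h)-v_{n+1}(h)\ge\bigl(v_n(m)-v_{n+1}(m)\bigr)p_{n+1}^{m-h}\ge v_n(m)-v_{n+1}(m)\ge0.$$
If $D_n>m$, the interval $[m,m+1)$ lies inside $[0,X_n]$. Thus
$$u_n(X_n)-u_{n+1}(X_n)\ge\sum_{0\le m<D_n}\bigl(v_n(m)-v_{n+1}(m)\bigr).$$
Take expectations, use $\Pr\{D_n>m\}=F_n(m)$, and substitute into (7). □

We now define a flow of weight up the ladder. Let $F_n^s(m)\ge0$ be computable rationals that are non-decreasing in $s$, tend to $F_n(m)$, and vanish for $m>s$. Set $I_0(m)=O_0(m)=0$, and $I_s(m)=0$ for $m>s$. At stage $s\ge1$ compute, for $m=s,s-1,\dots,0$ in this order,
$$O_s(m)=\sum_{r=1}^s\frac{I_r(m+1)-I_{r-1}(m+1)}{p_r},\tag{8}$$
$$I_s(m)=\max_{1\le n\le s}\bigl(O_n(m)+F_n^s(m)\bigr).\tag{9}$$
With $O_s(m)=0$ for $m>s$, both formulas hold for all $m$. These quantities are computable non-negative rationals, they are non-decreasing in $s$, and $O_s(m)\le I_s(m)$.

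The numbers $I_s(m)$ and $O_s(m)$ will be the total flow into and out of rung $m$ by stage $s$. Formula (8) says that weight climbing at stage $r$ is multiplied by $p_r$. Formula (9) asks that the weight which visits rung $m$ after stage $n$ should eventually cover $F_n(m)$. The main point is that a bounded initial supply meets all these demands.

**Lemma 9** *For every $s\ge1$ we have $I_s(0)\le C_1$.*

**PROOF.** Fix $s$. For $1\le r\le s$ and $m\le s$, let $n(r,m)\le r$ attain the maximum in the formula (9) for $I_r(m)$.

We define numbers $a_m(r)\ge0$, $1\le r\le s$, by induction on $m$. Let $a_0(s)=1$ and $a_0(r)=0$ for $r<s$. Given $a_m$, where $m\le s$, put
$$v_n(m)=\sum_{r:\ n(r,m)\ge n}a_m(r),\qquad a_{m+1}(r)=\frac{v_r(m)}{p_r}-\frac{v_{r+1}(m)}{p_{r+1}}.$$
Then $v_n(m)$ is non-increasing in $n$ and vanishes for $n>s$. In particular, $a_{m+1}\ge0$. Put $v_n(m)=0$ for $m>s$. For $m<s$, the inequality $n(r,m+1)\le r$ gives
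$$v_n(m+1)\le\sum_{r=n}^sa_{m+1}(r)=\frac{v_n(m)}{p_n}.$$
So the array satisfies (5), and $v_1(0)=1$.

Let $A_m=\sum_ra_m(r)I_r(m)$. By the choice of $n(r,m)$, for $m\le s$,
$$A_m\le\sum_n\bigl(v_n(m)-v_{n+1}(m)\bigr)\bigl(O_n(m)+F_n(m)\bigr).$$
By (8) and summation by parts,
$$\sum_n\bigl(v_n(m)-v_{n+1}(m)\bigr)O_n(m)=\sum_{r=1}^s\frac{v_r(m)}{p_r}\bigl(I_r(m+1)-I_{r-1}(m+1)\bigr)=A_{m+1}.$$
Hence $A_m-A_{m+1}\le\sum_n(v_n(m)-v_{n+1}(m))F_n(m)$. Sum over $m=0,\dots,s$. Since $A_0=I_s(0)$ and $A_{s+1}=0$, Lemma 8 completes the proof. □

**PROOF of Lemma 7** Fix an integer $C\ge C_1$. For all $s\ge0$ put $J_s(0)=C$, and $J_s(m)=I_s(m)$ for $m\ge1$. By Lemma 9, $J_s\ge I_s\ge O_s$.

The counter works in stages $s=1,2,\dots$. At stage $s$ it goes through $m=0,1,\dots,s$ in increasing order. If it has printed exactly $m$ numbers so far, it prints $p_s$ with probability
$$\frac{O_s(m)-O_{s-1}(m)}{J_s(m)-O_{s-1}(m)}\in[0,1],$$
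where $0/0=0$. A rational probability can be simulated with a fair coin in almost surely finite time.

We claim that the weight at $m$ of the output produced in the first $s$ stages is $(J_s(m)-O_s(m))/C$. This holds for $s=0$. Argue by induction on $s$ and, within a stage, on $m$. When stage $s$ reaches $m\ge1$, the weight at $m$, multiplied by $C$, is
$$J_{s-1}(m)-O_{s-1}(m)+p_s\bigl(O_s(m-1)-O_{s-1}(m-1)\bigr)=J_s(m)-O_{s-1}(m),$$
by (8). The right-hand side is also correct for $m=0$. The step at $m$ then removes $O_s(m)-O_{s-1}(m)$ from this amount. Nothing passes rung $s$, since $O_s(s)=0$. This proves the claim.

The inequalities $I_s(m+1)\le O_s(m)\le I_s(m)$ show that all these quantities are at most $C$. So they have finite limits $J_\infty(m)$ and $O_\infty(m)$. By bounded convergence, the weight of the counter is $w(m)=(J_\infty(m)-O_\infty(m))/C$. Letting $s\to\infty$ in (9) gives, for every $n\ge1$,
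$$F_n(m)\le J_\infty(m)-O_n(m).$$
The right-hand side tends to $Cw(m)$ as $n\to\infty$. □

### 4.2 The Lower Bound

As in [KVV05], our strategy repeats a bet until a threshold is crossed. Here the threshold and the bet may change $m$ times, and we must avoid losing a constant factor at each change.

**Lemma 10** *There is a computable prediction strategy with input $\boldsymbol y$ whose loss $L$ satisfies*
$$\liminf_{n\to\infty}\Pr\{L(\xi_1\dots\xi_n\mid\boldsymbol y)\le Bn-m+1\}\gtrsim W(m\mid\boldsymbol y).$$

**PROOF.** For rational $b\in(0,\beta_0)$, define a *$b$-bet* to be a triple of rationals $(\gamma,g_0,g_1)$ such that
$$g_\omega<B-\lambda(\omega,\gamma)\quad(\omega=0,1),\qquad\tfrac12\bigl(b^{-g_0}+b^{-g_1}\bigr)>1.\tag{10}$$
Such a triple exists. By (2), some superprediction has $\frac12(b^{s_0-B}+b^{s_1-B})>1$. We can make both its coordinates finite by moving its image in the convex set $\mathfrak B_\beta(S)$ slightly towards $(\beta^B,\beta^B)$. Continuity of $\lambda$ then gives a rational solution of (10). Since the inequalities are strict, a $b$-bet can be found from $b$ by search.

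Fix a rational $b_0\in(0,\beta_0)$. The strategy keeps a rational score $G$, initially $0$, and has two kinds of trials.

- On an *idle* trial, with number $t$, it makes a rational prediction whose two losses are less than $B+2^{-t}$. It then simulates one step of $U$ on input $\boldsymbol y$, using the outcome of the trial as the coin toss.
- When $U$ prints its $i$th number $b_i$, the simulation is suspended and *phase $i$* begins. Put $\bar b_i=\max(b_0,\dots,b_i)$ and find a $\bar b_i$-bet. As long as $G<i$, the strategy predicts $\gamma$ and adds $g_\omega$ to $G$, where $\omega$ is the outcome. Once $G\ge i$, the phase ends and idle trials resume.

A phase may be empty or infinite. After any $n$ trials we have
$$L\le Bn-G+1.\tag{11}$$
Since $g_\omega<B$, we have $G\le i+B$ throughout phase $i$, including at its end.

The kind of each trial is determined by the past. We may therefore generate $\xi_1,\xi_2,\dots$ from two independent streams of fair bits, one for each kind. Condition on the stream for idle trials. This fixes the whole output $b_1,b_2,\dots$ of $U$.

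For $i\le N$, let $E_i$ be the event that phases $1,\dots,i$ all end, and let $G_i$ be the score at the end of phase $i$. Put
$$\Phi_i=\bar b_i^{\,i+B-G_i}\ \text{ on }E_i,\qquad\Phi_i=0\ \text{ otherwise}.$$
Thus $\Phi_0=b_0^B$ and $\Phi_i\le\mathbf 1_{E_i}$.

On $E_{i-1}$, consider the process $\bar b_i^{\,i+B-G}$ during phase $i$, stopped at the end of the phase. By (10) it is a submartingale with values in $[0,1]$. Hence it converges almost surely, and the expectation of its limit is at least its initial value. Since $\bar b_i\ge\bar b_{i-1}$ and $G_{i-1}\le i-1+B$, that initial value is
$$\bar b_i\cdot\bar b_i^{\,i-1+B-G_{i-1}}\ge b_i\Phi_{i-1}.$$
If the phase is infinite, the process is almost surely multiplied infinitely often by a fixed factor greater than $1$, so its limit can only be $0$. In either case the limit equals $\Phi_i$. It follows that $\mathbf E\Phi_i\ge b_i\mathbf E\Phi_{i-1}$, and so
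$$\Pr(E_m)\ge b_0^B\,b_1\cdots b_m\qquad\text{if }m\le N.$$

If $N=m$ and $E_m$ occurs, then $G\ge m$ from some trial onwards. Averaging over the stream for idle trials, we see that this has probability at least $b_0^BW(m\mid\boldsymbol y)$. Fatou's lemma and (11) finish the proof. □

## 5 Evaluation of the Formula

**PROOF of Theorem 2** We have $W(m\mid\boldsymbol y)\le\beta_0^m\Pr\{N=m\}\lesssim\beta_0^mQ(m\mid\boldsymbol y)$.

Conversely, simulate the algorithm defining $Q$, and replace its $i$th symbol by a rational number in $((1-2^{-i})\beta_0,\beta_0)$. This is a counter because $\beta_0$ is computable. Since $\prod_{i\ge1}(1-2^{-i})>1/4$, its weight is at least $\beta_0^mQ(m\mid\boldsymbol y)/4$. Now apply Theorem 1. □

**PROOF of Corollary 3** (i) Let $\Omega_s$ be computable non-negative rationals increasing to $\Omega$. Choose $k$ with probability $1/(k(k+1))$, and keep the number of printed symbols equal to $\lfloor2^k\Omega_s\rfloor$. As $\Omega$ is irrational, this number stabilises at $m_k$. Hence $Q(m_k)\gtrsim k^{-2}$.

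For $m_k'$ we use the fact that approximations from both sides give a halting computation (cf. [FG06]). Given $k$, run the algorithm defining $Q$ alongside the non-increasing sequence $2^k-\lfloor2^k\Omega_s\rfloor$. When the number of printed symbols equals the current term, output that term. If the algorithm prints exactly $m'_k$ symbols, the output is $m'_k$. By (A1)–(A3),
$$Q(m'_k)\lesssim2^{-\mathrm{KP}(m_k'\mid k)}\lesssim k^22^{-k}.$$

(ii) Since $Z(\beta_0)=1$, the variable $D_n=Bn-\mathcal K(\xi_1\dots\xi_n)$ satisfies $\mathbf E\beta_0^{-D_n}\le1$. Hence
$$\sum_m\beta_0^{-m}F_n(m)=\mathbf E\sum_{0\le m<D_n}\beta_0^{-m}\le\frac1{1-\beta_0},$$
and (A1) gives $F_n(m)\lesssim\beta_0^m2^{-\mathrm{KP}(m\mid n)}$.

Suppose that $c$ and $n_0$ exist, and take $n=\max_{m\le2^k}n_0(m)$. This number is computable from $k$, so $\mathrm{KP}(m_k\mid n)\ge k-2\log k-O(1)$. We obtain $Q(m_k)=O(k^22^{-k})$, which contradicts (i). □

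**PROOF of Theorem 4** Put $j_m=\lfloor\alpha m\rfloor$, so that $2^{-j_m-1}<\beta_0^m\le2^{-j_m}$.

Consider the following counter with input $m$. It samples $j$ with probability at least $2^{-\mathrm{KP}(j\mid m)}$, searches for a rational $b\in(0,\beta_0)$ with $b^m>2^{-j-1}$, and prints $b$ exactly $m$ times. For $j=j_m$ the search succeeds and $b^m>\beta_0^m/2$. Thus $W(m\mid m)\gtrsim\beta_0^m2^{-\mathrm{KP}(j_m\mid m)}$.

For the converse, run $U$ on input $m$ and put
$$\mu(j\mid m)=\Pr\{N\ge m\text{ and }2^{-j-1}<b_1\cdots b_m\le2^{-j}\}.$$
This function is lower semicomputable, vanishes for $j<j_m$, and has sum at most $1$ over $j$. By (A1) and (A2),
$$\mu(j_m+i\mid m)\lesssim2^{-\mathrm{KP}(j_m+i\mid m)}\lesssim(i+1)^2\,2^{-\mathrm{KP}(j_m\mid m)}.$$
Therefore
$$\mathbf E[\,b_1\cdots b_m;\ N\ge m\,]\le\sum_{i\ge0}2^{-j_m-i}\mu(j_m+i\mid m)\lesssim\beta_0^m\,2^{-\mathrm{KP}(j_m\mid m)}.\tag{12}$$
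The left-hand side is at least $W(m\mid m)$, so the formula follows from Theorem 1.

If $\beta_0$ is computable, then $j_m$ can be computed from $m$ to within $1$, and $\mathrm{KP}(j_m\mid m)$ is bounded. Conversely, suppose that it is bounded and take $m=2^k$. Then the first $k$ digits of the fractional part of $\alpha$ have bounded complexity given $k$. By (A4), $\alpha$ is computable, and so is $\beta_0$. □

**PROOF of Corollary 6** Let a counter sample a string $\boldsymbol z$ with probability at least $2^{-\mathrm{KP}(\boldsymbol z)}$, and put $k=|\boldsymbol z|$ and $a=\lfloor\alpha\rfloor+0.\boldsymbol z$. It picks $m$ uniformly from $[2^k,2^{k+1})$, searches for a rational $b$ with $2^{-a-2^{-k}}<b<\beta_0$, and prints $b$ exactly $m$ times. If $\boldsymbol z$ consists of the correct digits, then $a\le\alpha<a+2^{-k}$. The search then succeeds and $b^m\ge\beta_0^m/4$, which proves the lower bound.

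The proof of (12) also applies when $U$ is run on input $\Lambda$. Since $b_i/\beta_0<1$, it gives
$$\sum_{2^k\le m<2^{k+1}}\beta_0^{-m}W(m)\le\mathbf E\Bigl[\,\prod_{i\le2^k}\frac{b_i}{\beta_0};\ N\ge2^k\Bigr]\lesssim2^{-\mathrm{KP}(\lfloor2^k\alpha\rfloor\mid2^k)}\lesssim k^22^{-\kappa_k}.$$
The upper bound follows by Markov's inequality. □

## Appendix A: Prefix Complexity

We use the following published facts. The first two can be found in [LV97].

**(A1)** (Coding theorem.) If $\mu(j\mid\boldsymbol y)\ge0$ is lower semicomputable and $\sum_j\mu(j\mid\boldsymbol y)$ is bounded uniformly in $\boldsymbol y$, then $\mu(j\mid\boldsymbol y)=O(2^{-\mathrm{KP}(j\mid\boldsymbol y)})$. Conversely, there is a probabilistic algorithm that, on input $\boldsymbol y$, halts with output $j$ with probability at least $2^{-\mathrm{KP}(j\mid\boldsymbol y)}$.

**(A2)** For every partial computable function $\varphi$ and every $i\in\mathbb N$,
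$$\mathrm{KP}(\varphi(j,i)\mid\boldsymbol y)\le\mathrm{KP}(j\mid\boldsymbol y,i)+2\log(i+1)+O(1).$$
Replacing a condition by a computable function of it lowers complexity by at most $O(1)$.

**(A3)** [Cha75] The halting probability $\Omega\in(0,1)$ is lower semicomputable and irrational. Its first $k$ binary digits have prefix complexity at least $k-O(1)$.

**(A4)** (Meyer's theorem, see [Lov69].) If the first $k$ bits of an infinite sequence have complexity $O(1)$ given $k$, for all $k$, then the sequence is computable.

## Appendix B: Games with a Prescribed Base

We hide the required number in the curvature of the loss function. The use of ever narrower bumps for such a purpose is due to Myhill [Myh71].

**PROOF of Proposition 5** Write the given number as $e^{-\eta_0}$. Then $\eta_0>0$ is upper semicomputable, so $\eta_0=R-\sum_{i\ge1}\varepsilon_i$ for a rational $R$ and a computable sequence of positive rationals $\varepsilon_i$. Define $f$ on $[-1/R,1/R]$ by $f(0)=f'(0)=0$ and
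$$f''(t)=R-\sum_{i\ge1}\varepsilon_i\max(0,1-2^i|t|).$$
The series converges uniformly, so $f$ is twice continuously differentiable. It is even, and
$$\eta_0=f''(0)\le f''\le R,\qquad|f'|\le1.$$
The terms with $i>k$ change $f'$ by at most $R2^{-k}$, so $f$ is computable.

With $t=(2\gamma-1)/R$, put
$$\lambda(0,\gamma)=1/R+t+f(t),\qquad\lambda(1,\gamma)=1/R-t+f(t).$$
These losses are non-negative, and the game is symmetric and non-trivial, with $B=1/R$. The first loss increases and the second decreases in $t$, so near $(B,B)$ they give a regular $C^2$ parameterisation of $\partial S$.

As functions of $t$, both losses satisfy $(\lambda')^2\le4$ and $\lambda''\ge\eta_0$. Hence both functions $e^{-\eta_0\lambda/4}$ are concave, and $\mathfrak B_\beta(S)$ is convex for $\beta=e^{-\eta_0/4}$. The game is therefore admissible.

Finally,
$$Z(e^{-\eta})=\max_te^{-\eta f(t)}\cosh(\eta t).$$
For $\eta=\eta_0$ this equals $1$, because $\ln\cosh(\eta_0t)\le\eta_0^2t^2/2\le\eta_0f(t)$. For $\eta>\eta_0$ it exceeds $1$, because
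$$\ln\cosh(\eta t)-\eta f(t)=\tfrac12\eta(\eta-\eta_0)t^2+o(t^2)\qquad(t\to0).$$
By (2), $\beta_0=e^{-\eta_0}$. □
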